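# Optimal Communication for Decentralised Non-Parametric Regression with Sparse Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how few messages Distributed Gradient Descent can send and still reach the optimal statistical rate in non-parametric regression, when $n$ agents hold $m$ i.i.d. samples each. The step sizes and the doubly stochastic gossip matrices may change at every iteration, and the matrices may be random. Let $r\ge 1/2$ and $\gamma$ be the source and capacity exponents, with $r+\gamma>1$, and let $\Lambda=(nm)^{1/(2r+\gamma)}$ be the number of iterations of single-machine gradient descent. On every connected graph, up to poly-logarithmic factors, the number of messages needed per agent is a mean radius of the graph plus $\Lambda\min\{1,(\Lambda^{r}/m)^{2/(1+\gamma)}\}$. The lower bound comes from a bias, caused by reusing local data, that no choice of gossip weights can cancel. The upper bound is attained by rotating the iterates around a spanning tree and averaging only at the end. On tori and expanders we also find the sharp sample threshold for a linear speed-up. On expanders, one sample per agent suffices.

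## 1 Introduction

A learning method is judged by its predictions on unseen data and by the resources that it spends. For least-squares regression in a Hilbert space, gradient descent with early stopping is well understood on both counts. Under source and capacity assumptions it reaches the minimax rate [2, 7] after a number of iterations that is a known power of the sample size [18].

When the samples are spread over a network, communication becomes a second resource. Distributed Gradient Descent [21] alternates local gradient steps with gossip, that is, weighted averaging among neighbours. For general objectives, the cost of decentralised methods is governed by the spectral gap of the gossip matrix [15, 24]. Finer analyses treat time-varying gossip [16], the full spectrum [29] and the bias of the limit point [31].

Richards and Rebeschini [22] showed that i.i.d. data change this picture. Once agents hold enough samples, Distributed Gradient Descent reaches the optimal rate in the same order of iterations as a single machine, on any topology. Their result assumes $2r+\gamma>2$, which was relaxed to $r+\gamma>1$ (for $r\le1$) in [23]. In both works every agent communicates at every iteration, so the number of messages *grows* with the amount of local data. Among its future directions, [22] asks how statistics and communication can be traded off through sparse or randomised gossip.

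Known results describe special cases of this trade-off. Averaging once, at the end, is optimal for well-specified non-parametric problems with large local samples [17]. In parametric problems it incurs a squared bias of order $1/m^2$ [25, 33]. Periodic averaging through a server is analysed for kernel regression in [28]. For local methods that draw a fresh sample at each step, lower bounds are known for general convex losses [11], whereas quadratic problems need no intermediate communication [13, 32]. We know of no lower bound that covers all gossip schedules when agents reuse a fixed dataset.

### 1.1 Contributions

We answer the question of [22] on every connected graph, up to poly-logarithmic factors, for all exponents covered by [22, 23].

Firstly, we bound the number of messages from below. The bound holds for any number of iterations, any step sizes in the range used in [22], and any data-independent sequence of gossip matrices. It shows that the obstruction to sparse gossip is the network error of order $1/m^2$, which is a higher-order term in [22].

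Secondly, we match this bound with a deterministic schedule. It needs no condition on the local sample size or on a spectral gap, and its risk bound has no logarithmic factors.

Thirdly, we determine the smallest runtime on tori and expanders. This lowers the sample thresholds of [22, 23] for a linear speed-up by polynomial factors, and shows that no gossip schedule lowers them further.

The lower bound starts from the expansion over paths in [22]. The upper bound passes iterates from agent to agent, as in incremental methods [20] and the daisy-chaining scheme of Kamp, Fischer and Vreeken [14], at growing intervals, as in [27]. Its analysis uses leave-one-out stability [5].

Section 2 gives the setting, Section 3 the main result, and Section 4 the two risk bounds behind it. Section 5 lists the cases left open. Appendices A, B and C contain remarks, the proof scheme and the proofs.

## 2 Setup

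### 2.1 Learning problem: decentralised least-squares regression

Let $H$ be a separable Hilbert space with orthonormal basis $e_0,e_1,\dots$, and let $\rho$ be the law of $(x,y)\in H\times\mathbb R$. We normalise so that $\|x\|\le1$. The risk is $\mathcal E(\omega)=\mathbf E(\langle\omega,x\rangle-y)^2$ and the covariance operator is $T=\mathbf E[x\otimes x]$.

The agents are the $n\ge2$ vertices of a connected graph $G=(V,E)$. Agent $w$ holds a batch $(x_{i,w},y_{i,w})_{i\le m}$. All $N=nm\ge3$ samples are independent with law $\rho$.

**Notation.** The constants $c,C>0$ depend only on the constants of Section 2.2 and may change from line to line. The symbol $\simeq$ denotes equality up to constants and powers of $\log N$. We write $\vee$ and $\wedge$ for maximum and minimum, and $\|X\|_2=(\mathbf E\|X\|^2)^{1/2}$.

### 2.2 Assumptions

Fix $M,R\ge1$, $c_\gamma\ge2$, $r\ge1/2$ and $\gamma\in(0,1]$.

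**Assumption 1 (moment).** $\mathbf E[y^2\mid x]\le M$ almost surely.

**Assumption 2 (source).** $\mathcal E$ has a minimiser $\omega^\star=T^{r-1/2}g$ with $\|g\|\le R$.

**Assumption 3 (capacity).** $\operatorname{Tr}\big(T(T+\lambda I)^{-1}\big)\le c_\gamma\lambda^{-\gamma}$ for all $\lambda>0$.

Let $\mathcal P$ be the class of such distributions. These are the assumptions of [22] with a weaker moment condition. Our lower-bound examples have $|y|\le1$, so they also satisfy the moment condition of [22].

As in that work, the regression function need not be linear. We write $\mathcal P_0\subset\mathcal P$ for the *well-specified* distributions, those with $\mathbf E[y\mid x]=\langle\omega^\star,x\rangle$. Set
$$\Lambda=N^{1/(2r+\gamma)}.$$
The optimal rate is $\Lambda^{-2r}$, and single-machine gradient descent takes order $\Lambda$ iterations.

### 2.3 Algorithm: distributed gradient descent with a gossip schedule

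Let $\nabla_w(\omega)=\frac1m\sum_i(\langle\omega,x_{i,w}\rangle-y_{i,w})x_{i,w}$. Starting from $\omega_{1,v}=0$, the iterates are
$$\omega_{s+1,v}=\sum_{w\in V}(P_s)_{vw}\big(\omega_{s,w}-\eta_s\nabla_w(\omega_{s,w})\big),\qquad s=1,\dots,t.\tag{1}$$

A *schedule* consists of a horizon $t$, deterministic step sizes $\eta_s\in[0,1]$, and doubly stochastic matrices $P_s$ supported on $G$. The matrices may be non-symmetric, and may have any joint law independent of the data. Taking $P_s\equiv P$ gives the algorithm of [22]. Randomised gossip [6] and periodic averaging are also included.

A schedule is *pairwise* if each $P_s$ acts on a matching, with each matched pair either swapping or averaging its iterates. We measure communication by the expected number of messages per agent,
$$\mathrm{Msg}=\tfrac1n\,\mathbf E\,\#\{(s,v,w):v\ne w,\ (P_s)_{vw}>0\}.$$
The excess risk of agent $v$ is
$$\mathrm{Risk}_v=\mathbf E\,\mathcal E(\omega_{t+1,v})-\mathcal E(\omega^\star)=\mathbf E\|T^{1/2}(\omega_{t+1,v}-\omega^\star)\|^2 .$$
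A schedule is *$A$-optimal* on a class if $\mathrm{Risk}_v\le A\Lambda^{-2r}$ for every agent and every distribution in the class.

**Network dependence.** For $\alpha\in(0,1]$, let $\mathrm{rad}_v(\alpha)$ be the radius of the smallest ball around $v$ that contains at least $\alpha n$ agents. The *mean radius* is $\ell_G(\alpha)=\frac1n\sum_v\mathrm{rad}_v(\alpha)$. For fixed $\alpha$ it has order $n^{1/d}$ on the $d$-dimensional torus and order $\log n$ on a bounded-degree expander.

## 3 Main result: optimal statistical rates with the fewest messages

**Theorem 1.** *Let*
$$K=\underbrace{(nm)^{1/(2r+\gamma)}}_{\text{single-machine iterations}}\times\bigg[\Big(\frac{(nm)^{2r/(2r+\gamma)}}{m^2}\Big)^{1/(1+\gamma)}\wedge1\bigg].$$

*(a) Let $1\le A\le\Lambda/16$. Every schedule that is $A$-optimal on $\mathcal P$ satisfies*
$$1+\mathrm{Msg}\ \ge\ c\,\Big[\frac{K}{A^2\log^4N}+\ell_G\Big(\frac1{128A^2}\Big)\Big].\tag{2}$$

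*(b) Let $r+\gamma>1$ and $\alpha\in(0,1]$. There is a deterministic pairwise schedule that is $(C/\alpha)$-optimal on $\mathcal P$ and satisfies*
$$\mathrm{Msg}\le C\big[(1+K)\log^5N+\ell_G(\alpha)\log n\big].$$

*(c) If $r\le2$, both statements hold on $\mathcal P_0$ with $K$ replaced by $\Lambda/m$, and without the condition $r+\gamma>1$.*

Taking $\alpha=1/(128A^2)$ shows that the bounds match, up to logarithms in the number of messages and the constant in front of the optimal rate. The statistical term $K$ has three regimes.

- If $m\le n^{r/(r+\gamma)}$, then $K=\Lambda$. Up to logarithms, agents must send a message for every iteration of single-machine gradient descent, even on the complete graph.
- If $m\ge n^{(2r+\gamma+1)/(2r+\gamma-1)}$, then $K\le1$. The whole cost is that of computing one average.
- In between, $K=\Lambda(\Lambda^r/m)^{2/(1+\gamma)}$.

The main theorem of [22] assumes $m\ge n^{(2r+\gamma+2)/(2r+\gamma-2)}$, which lies in the regime $K\le1$. Throughout that range, and for large $N$, our schedule sends nothing until the last gradient step has been taken.

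Part (c) shows that misspecification is expensive in communication, although it leaves the statistical rate unchanged. For $r=1/2$, $\gamma=1$ and $m=n$ on an expander, poly-logarithmically many messages per agent suffice on $\mathcal P_0$, while about $N^{1/4}$ are necessary on $\mathcal P$.

### 3.1 Linear speed-up in runtime

Let $t_{\rm grad}$ count the iterations with $\eta_s>0$, and $t_{\rm comm}$ those with $P_s\ne I$. If a gradient on one sample costs one unit of time and the communication delay is $\tau\ge1$, the runtime is $m\,t_{\rm grad}+\tau\,t_{\rm comm}$.

The *routing number* $\mathrm{rt}(G)$ is the number of rounds of swaps along matchings that suffices to realise any permutation. Alon, Chung and Graham [1] proved that it is below $3n$ on every connected graph. It is $O(n^{1/d})$ on tori of fixed dimension $d$, and $O(\log^2n)$ on bounded-degree regular expanders.

**Corollary 2.** *Let $r+\gamma>1$, and let $G$ have a spanning tree of maximum degree $\Delta$. Some pairwise schedule is $C$-optimal on $\mathcal P$ and has*
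$$t_{\rm grad}\le\Lambda,\qquad t_{\rm comm}\le C\Delta\big[\big(\Lambda\wedge(1+K)\log^5N\big)+\mathrm{rt}(G)\log n\big].$$
*Conversely, every schedule in Theorem 1(a) has $t_{\rm grad}\ge\Lambda/(22A)$, and $1+\mathbf E\,t_{\rm comm}$ is at least the right side of (2).*

On tori and expanders, once $n$ exceeds a constant, one schedule is therefore optimal for messages, iterations and runtime together:
$$t\simeq\Lambda+\mathrm{diam}(G),\qquad\text{runtime}\simeq m\Lambda+\tau\big(K+\mathrm{diam}(G)\big).$$
A single machine has runtime $nm\Lambda$. The speed-up is thus linear for delays up to order $m\Lambda/(K+\mathrm{diam}(G))$, and no further, up to logarithms.

**Comparison to a fixed gossip matrix.** The "big data" regime of [22] is the range of $m$ in which $t\simeq\Lambda$. There it requires at least $m\ge n^{2r/\gamma}(1-\sigma_2)^{-(2r+\gamma)}$, where $1-\sigma_2$ is the spectral gap, and so does [23]. The thresholds on $m$ compare as follows, up to logarithms.

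| Graph | Required in [22, 23] | Necessary and sufficient over all schedules |
|---|---|---|
| Cycle | $n^{2r/\gamma+4r+2\gamma}$ | $n^{2r+\gamma-1}$ |
| Two-dimensional torus | $n^{2r/\gamma+2r+\gamma}$ | $n^{r+\gamma/2-1}\vee1$ |
| Expander | $n^{2r/\gamma}$ | $1$ |

Since $\mathrm{rt}(G)<3n$, the threshold for the cycle suffices on every connected graph of bounded degree.

## 4 General result: random walks and the reuse of local data

Theorem 1 follows from two bounds on the error caused by leaving an iterate at one agent.

Given the matrices and an agent $v$, run a random walk backwards in time, independently of the data:
$$W_{t+1}=v,\qquad\mathbf P(W_s=w\mid W_{s+1}=u)=(P_s)_{uw}.$$
Let $J_v=\#\{s\le t:W_s\ne W_{s+1}\}$ be its number of jumps. Put $\bar J=1+\mathbf EJ_v$ and $\Theta=\sum_s\eta_s$. The ratio $\Theta/\bar J$ measures the total step size applied between two jumps.

**Theorem 3.** *The following hold for every schedule and every agent $v$, even if the matrices are only row-stochastic.*

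*(i) If $2\le h\le m\wedge\frac{\Theta}{3\bar J}$, there is $\rho\in\mathcal P$ with $\omega^\star=0$ and $|y|\le1$ for which*
$$\mathrm{Risk}_v\ge c\,\frac{h^{1+\gamma}}{m^2\log^4m}.$$

*(ii) If $1\le A\le\Lambda/16$ and $\mathrm{Risk}_v\le A\Lambda^{-2r}$ on $\mathcal P_0$, then*
$$\Theta\wedge m\bar J\ge\frac{\Lambda}{22A},\qquad\mathbf EJ_v\ge\frac14\,\mathrm{rad}_v\Big(\frac1{128A^2}\Big).$$

For the upper bound, label the agents by $\mathbb Z_n$. A *rotation* moves the iterate of each agent $w$ to agent $w+1$. A *stay* is a run of local gradient steps of size one, with no communication.

Let $L=\lfloor\Lambda\rfloor$ and $h\in\{1,\dots,L\}$. The *rotation scheme* alternates stays and rotations, and stops after $L$ gradient steps. A stay that begins after $s$ gradient steps has length $1+\lfloor hs/L\rfloor$, which is at most $h$.

**Theorem 4.** *Let $\rho\in\mathcal P$, and suppose that one of the following holds:*

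- *(I) $h=1$;*
- *(II) $\rho\in\mathcal P_0$, $r\le2$ and $h\le m/\log^2N$;*
- *(III) $h^{1+\gamma}/m^2\le\Lambda^{-2r}/\log^4N$.*

*If the rotation scheme makes fewer than $n/2$ rotations, then the convex combination of its final iterates with any fixed weights $(\pi_w)$ has expected excess risk at most*
$$C\,\Big(n\sum_w\pi_w^2\Big)\Lambda^{-2r}.$$
*If (III) holds with $h=L$, the same is true for a single stay of length $L$.*

Theorem 3(i) and condition (III) identify $h^{1+\gamma}/m^2$ as the quantity that must stay below the statistical rate. The corresponding terms for a fixed matrix are $(\eta t)^{2+\gamma}/m^2$ in [22] and $(\eta t)^2(\eta t^\star)^{1+\gamma}/m^2$ in [23], where $t^\star$ is the mixing time. The network error of order $1/m$ in those works is removed here by the final average.

## 5 Future directions

**Harder problems.** The lower bound holds for all $r\ge1/2$ and $\gamma\in(0,1]$. When $r+\gamma\le1$, our scheme may need more than $n/2$ rotations, and we have no matching upper bound on $\mathcal P$ for those values of $m$.

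**Smooth well-specified problems.** We have not determined the number of messages needed on $\mathcal P_0$ when $r>2$.

**Adaptive gossip.** The lower bound assumes that the schedule does not depend on the data. It is open whether agents can gain by communicating only when they detect local overfitting.

## References

1. N. Alon, F. Chung, R. Graham. Routing permutations on graphs via matchings. *SIAM J. Discrete Math.*, 1994.
2. G. Blanchard, N. Mücke. Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.*, 2018.
3. P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
4. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
5. O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.
6. S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Randomized gossip algorithms. *IEEE Trans. Inf. Theory*, 2006.
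7. A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
8. G. Cybenko. Dynamic load balancing for distributed memory multiprocessors. *J. Parallel Distrib. Comput.*, 1989.
9. J. Dénes. The representation of a permutation as the product of a minimal number of transpositions, and its connection with the theory of graphs. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1959.
10. B. Efron. The estimation of prediction error: covariance penalties and cross-validation. *JASA*, 2004.
11. M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022.
12. H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*, 2020.
13. P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Parallelizing stochastic gradient descent for least squares regression. *JMLR*, 2018.
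14. M. Kamp, J. Fischer, J. Vreeken. Federated learning from small datasets. *ICLR*, 2023.
15. N. Kluger, A. Attia, T. Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757, 2026.
16. A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.
17. J. Lin, V. Cevher. Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. *JMLR*, 2020.
18. J. Lin, L. Rosasco. Optimal rates for multi-pass stochastic gradient methods. *JMLR*, 2017.
19. S.-B. Lin, D. Wang, D.-X. Zhou. Distributed kernel ridge regression with communications. *JMLR*, 2020.
20. A. Nedić, D. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. *SIAM J. Optim.*, 2001.
21. A. Nedić, A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Trans. Autom. Control*, 2009.
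22. D. Richards, P. Rebeschini. Optimal statistical rates for decentralised non-parametric regression with linear speed-up. *NeurIPS*, 2019. arXiv:1905.03135.
23. D. Richards, P. Rebeschini, L. Rosasco. Decentralised learning with random features and distributed gradient descent. *ICML*, 2020. arXiv:2007.00360.
24. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
25. O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.
26. D. Shmoys, É. Tardos, K. Aardal. Approximation algorithms for facility location problems. *STOC*, 1997.
27. A. Spiridonoff, A. Olshevsky, I. Paschalidis. Communication-efficient SGD: from local SGD to one-shot averaging. *NeurIPS*, 2021.
28. L. Su, J. Xu, P. Yang. A non-parametric view of FedAvg and FedProx: beyond stationary points. *JMLR*, 2023.
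29. Y. Takezawa, A. Koloskova, S. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.
30. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
31. L. Versini, P. Mangold, A. Dieuleveut. Tight analysis of decentralized SGD: a Markov chain perspective. arXiv:2601.07021, 2026.
32. B. Woodworth et al. Is local SGD better than minibatch SGD? *ICML*, 2020.
33. Y. Zhang, J. Duchi, M. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR*, 2013.

## Appendix A. Remarks

**Scope of the lower bound.** The results concern recursion (1) with step sizes in $[0,1]$. Preconditioned and Newton-type methods [12, 19] are outside this class and can use fewer rounds. Local gradient descent with periodic averaging by a server is inside it, and so needs about $K$ rounds.

**Broadcasts.** Inequality (2) remains true if sending to all neighbours at once counts as one message. The proof of Lemma 5 charges each sender only the total weight that it sends, which is at most one.

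**The mean radius.** Its dependence on $\alpha$ cannot be dropped. For two equal cliques joined by a path of length $\sqrt n$, we have $\ell_G(1/3)=O(1)$, while $\ell_G(1)$ has order $\sqrt n$. The cliques can ignore each other at the price of a constant factor in risk.

## Appendix B. Proof scheme

**Lower bound.** The output of an agent is an average, over paths of the walk, of gradient descent run along the path. We take labels $\pm1$ that balance exactly, and give only the positive samples an extra feature with a random sign. An iterate that remains at one agent fits these features. This shrinks the residuals of the positive samples, so the intercept drifts towards the negative ones. For an infinitesimal intercept feature, the drift has the same sign on every path and cannot be averaged away. Markov's polynomial inequality transfers this conclusion to an intercept feature of finite size.

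**Upper bound.** We write each step as a population gradient step plus an error. The conditional mean of the error is controlled by leave-one-out stability. It is the same affine function for every iterate, so a weighted average of the iterates satisfies a closed recursion. The centred errors of two iterates are uncorrelated, because one of the two is always using a batch that the other has not seen.

## Appendix C. Proofs

The standard inequalities that we use are stated in Section C.6.

### C.1 Paths and messages

**Lemma 5.** *Let $\omega^W_1=0$ and $\omega^W_{s+1}=\omega^W_s-\eta_s\nabla_{W_s}(\omega^W_s)$. Then $\omega_{t+1,v}$ is the conditional expectation of $\omega^W_{t+1}$ given the data and the matrices. If the matrices are doubly stochastic, then $\frac1n\sum_v\mathbf EJ_v\le\mathrm{Msg}$.*

*Proof.* Condition on the data and the matrices. The vector $\omega_s^W$ depends only on $W_1,\dots,W_{s-1}$, and each $\nabla_w$ is affine. Hence the expectations of $\omega^W_s$, for the walk started from $W_s=w$, satisfy (1).

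If $v$ is uniform and the matrices are doubly stochastic, every $W_s$ is uniform. The expected number of jumps is then $\frac1n\sum_s\sum_{u\ne w}(P_s)_{uw}$, and each non-zero entry is at most one. ∎

To check Assumption 3 in our examples we use
$$\operatorname{Tr}\big(T(T+\lambda I)^{-1}\big)\le\lambda^{-\gamma}\operatorname{Tr}(T^\gamma).\tag{3}$$

### C.2 Lower bounds on the risk

**Proof of Theorem 3(i).**

*Step 1: the distributions.* Let $d=\lfloor h^\gamma\rfloor$, $q=d/h$ and $\zeta_0=1/(2q\Theta)$. Then
$$h^{\gamma-1}/2\le q\le1,\qquad mq\ge1,\qquad\zeta_0\le1/2.$$
Draw $(\phi,z,y)$ as follows:

- with probability $1-q$, take $(0,0,0)$;
- with probability $q/2$, take $(1,0,-1)$;
- with probability $q/2$, take $(1,\pm e_k/2,1)$, with a uniform sign and a uniform $k\in\{1,\dots,d\}$.

For $\zeta\in[0,\zeta_0]$, let $x=\sqrt\zeta\,\phi\,e_0+z$. Then $\|x\|\le1$ and $\mathbf E[xy]=0$, so we can take $\omega^\star=0$. The operator $T$ is diagonal, with eigenvalue $\zeta q$ at $e_0$ and $1/(8h)$ at $e_1,\dots,e_d$. Thus $\operatorname{Tr}(T^\gamma)\le2$, and the distribution is in $\mathcal P$ by (3).

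Write $\omega^W_s=\sqrt\zeta\,\mu_se_0+\theta_s$ with $\theta_s\perp e_0$. With a bar denoting the mean over the batch of agent $W_s$,
$$\mu_{s+1}=\mu_s+\eta_s\,\overline{\phi\,(y-\zeta\mu_s\phi-\langle\theta_s,z\rangle)},\qquad\theta_{s+1}=\theta_s+\eta_s\,\overline{z\,(y-\zeta\mu_s\phi-\langle\theta_s,z\rangle)}.$$
These recursions, started from zero, define $\mu_s$ and $\theta_s$ as polynomials in $\zeta$. Let $F(\zeta)=\mathbf E[\zeta\mu_{t+1}]$. By Lemma 5 and Jensen's inequality,
$$\mathrm{Risk}_v\ge q\,F(\zeta)^2\qquad\text{for }\zeta\in[0,\zeta_0].\tag{4}$$

*Step 2: the derivative at zero.* Let $\bar z_w$ and $S_w$ be the means of $z$ and $z\otimes z$ over the batch of agent $w$. Note that $\phi z=yz=z$ and $\mathbf E[\phi y]=0$. At $\zeta=0$ we therefore have
$$F'(0)=-\sum_s\eta_s\mathbf E\langle\theta_s,\bar z_{W_s}\rangle,\qquad\theta_s=\sum_{u<s}\eta_u\prod_{u<l<s}(I-\eta_lS_{W_l})\,\bar z_{W_u}.$$
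The first sum is a covariance penalty in the sense of [10].

The operators $S_w$ are diagonal and do not depend on the random signs. Averaging over these signs turns $\bar z_w\otimes\bar z_{w'}$ into $\mathbf 1\{w=w'\}S_w/m$. Hence
$$-F'(0)=\frac1m\sum_{u<s}\eta_u\eta_s\,\mathbf E\Big[\mathbf 1\{W_u=W_s\}\operatorname{Tr}\Big(S_{W_s}\prod_{u<l<s}(I-\eta_lS_{W_l})\Big)\Big],\tag{5}$$
and every trace in this sum is non-negative.

Cut $\{1,\dots,t\}$ into consecutive blocks, closing a block as soon as its step sizes sum to at least $h$. Each closed block has total step size in $[h,h+1)$, so there are at least $\Theta/(h+1)-1\ge 2\Theta/(3h)-1$ of them. The walk is constant on all but $J_v$ blocks. The expected number of closed blocks on which it is constant is thus at least
$$\frac{2\Theta}{3h}-\bar J\ge\frac{\Theta}{3h}.$$

Condition on the walk and take $u<s$ in such a block. We have $\mathbf E\operatorname{Tr}S_w=q/8$ and
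$$\mathbf E\operatorname{Tr}S_w^2\le\frac{q}{32m}+\frac{q}{64h}\le\frac{3q}{64h}.$$
The expected trace in (5) is therefore at least $\mathbf E\operatorname{Tr}(S_w-(h+1)S_w^2)\ge q/20$. Since $\eta_s\le1$, the sum of $\eta_u\eta_s$ over the pairs in a closed block is at least $(h^2-h)/2\ge h^2/4$. Consequently
$$\zeta_0|F'(0)|\ge\frac1{2q\Theta}\cdot\frac1m\cdot\frac{\Theta}{3h}\cdot\frac{h^2}4\cdot\frac q{20}=\frac h{480m}.\tag{6}$$

*Step 3: a bound on a complex disc.* Let $\zeta\in\mathbb C$ with $|\zeta|\le\zeta_0$, and put $\Gamma_s=1+\max_{u\le s}|\zeta\mu_u|$.

Each coordinate of $\theta_{s+1}$ is a convex combination of the same coordinate of $\theta_s$ and the numbers $\pm2(1-\zeta\mu_s)$. Hence $|\langle\theta_s,z\rangle|\le\Gamma_s$, and every residual has modulus at most $2\Gamma_s$. Writing $\hat q_w$ for the mean of $\phi$ at agent $w$, we obtain
$$\Gamma_{s+1}\le\Gamma_s\big(1+2\zeta_0\eta_s\hat q_{W_s}\big).$$
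By convexity of the exponential, and because $mq\ge1$,
$$|F(\zeta)|\le\mathbf E\exp\Big(\sum_s\frac{\eta_s}{\Theta}\,\frac{\hat q_{W_s}}q\Big)\le\mathbf E\,e^{\hat q_w/q}=\big(1+q(e^{1/(mq)}-1)\big)^m\le e^2.$$

*Step 4: conclusion.* By Cauchy's estimates, the Taylor polynomial of $F$ of degree $k$ differs from $F$ by at most $e^22^{-k}$ on $[0,\zeta_0/2]$. Markov's polynomial inequality gives
$$\zeta_0|F'(0)|\le4k^2\Big(\max_{[0,\zeta_0/2]}|F|+e^22^{-k}\Big).$$
Choose $k\le C\log m$ with $4k^2e^22^{-k}\le1/(480m)$. By (6), some $\zeta\in[0,\zeta_0/2]$ has $|F(\zeta)|\ge h/(3840k^2m)$. Now apply (4) and $q\ge h^{\gamma-1}/2$. ∎

**Proof of Theorem 3(ii).** Let $q=(16A)^{1/(2r)}/\Lambda$, so that $q\le16A/\Lambda\le1$, and let $d=\lfloor q^{-\gamma}\rfloor$. Let $x$ equal each of $e_1,\dots,e_d$ with probability $q$, and zero otherwise. Assumption 3 holds by (3).

Let $\hat q_w$ be the fraction of the covariates of agent $w$ that equal $e_1$. Unrolling the recursion gives
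$$\langle\omega^W_{t+1},e_1\rangle=\sum_i\pi_i^Wy_i,$$
where $i$ ranges over all $N$ samples. The weights are non-negative and do not depend on the labels. They vanish unless $x_i=e_1$ and sample $i$ belongs to an agent visited by the walk. Moreover,
$$\sum_i\pi_i^W=1-\prod_s(1-\eta_s\hat q_{W_s})\le1\wedge\sum_s\eta_s\hat q_{W_s}.\tag{7}$$
Let $\pi_i$ be the conditional expectation of $\pi_i^W$ given the data and the matrices.

First take $y=\langle\omega^\star,x\rangle$ with $\omega^\star=q^{r-1/2}d^{-1/2}(e_1+\dots+e_d)$. This distribution is in $\mathcal P_0$. By Lemma 5 and the symmetry among coordinates,
$$q^{2r}\,\mathbf E\Big(1-\sum_i\pi_i\Big)^2=\mathrm{Risk}_v\le A\Lambda^{-2r}=\frac{q^{2r}}{16}.$$
So $\mathbf E\sum_i\pi_i\ge3/4$, and (7) gives $q\Theta\ge3/4$. The walk visits at most $1+J_v$ agents, so it meets the covariate $e_1$ with probability at most $mq\bar J$. Hence also $mq\bar J\ge3/4$. Since $3/(4q)\ge\Lambda/(22A)$, the first claim follows.

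Next take the labels to be independent uniform signs. This distribution is also in $\mathcal P_0$, and now $\mathrm{Risk}_v=dq\,\mathbf E\sum_i\pi_i^2$.

Let $U\subset V$ be a set that the walk leaves with probability at most $1/4$. By (7), the samples held outside $U$ have expected total weight at most $1/4$. Cauchy–Schwarz then gives
$$\frac14\le\Big(\mathbf E\sum_{i\text{ held in }U}\pi_i\Big)^2\le m|U|q\;\mathbf E\sum_i\pi_i^2\le\frac{m|U|A\Lambda^{-2r}}d .$$
As $d\ge\Lambda^\gamma/(32A)$, this forces $|U|\ge\alpha n$, where $\alpha=1/(128A^2)$.

Fewer than $\alpha n$ agents are at distance less than $\mathrm{rad}_v(\alpha)$ from $v$. The walk therefore reaches distance $\mathrm{rad}_v(\alpha)$ with probability at least $1/4$, which proves the second claim. ∎

### C.3 Analysis of one stay

In this section and the next we assume (I), (II) or (III). We may take $N$ larger than any given constant, since for bounded $N$ the risk is bounded and Theorem 4 is immediate.

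Put $\beta=0$ under (I) or (II), and $\beta=h^{(1+\gamma)/2}/m$ otherwise. In all cases
$$h\le m,\qquad\beta\le\Lambda^{-r}/\log^2N.\tag{8}$$
Under (III), the bounds $h\le\Lambda$ and $r\ge1/2$ also give
$$h^{1+\gamma/2}\le m/\log^2N.\tag{9}$$

Let $\epsilon=y-\langle\omega^\star,x\rangle$ and $\sigma=\sqrt M+R$. Then $\mathbf E[\epsilon x]=0$ and $\mathbf E[\epsilon^2\mid x]\le\sigma^2$. Split $\epsilon=\epsilon'+\epsilon''$, where $\epsilon''=\mathbf E[\epsilon\mid x]$ is bounded by $\sigma$ and vanishes on $\mathcal P_0$.

Fix one batch $(x_i,y_i)_{i\le m}$, with covariates $\mathbf x$. Define
$$\hat T=\frac1m\sum_ix_i\otimes x_i,\qquad Q=I-\hat T,\qquad\xi=\frac1m\sum_i\epsilon_ix_i=\xi'+\xi''.$$
Let $\Phi_j=\sum_{l<j}Q^l$ and $B_j=I-Q^j$. Since $0\preceq Q\preceq I$,
$$\Phi_j\preceq jI,\qquad\hat T\Phi_j=B_j\preceq I,\qquad\sum_{l<j}\hat TQ^{2l}\preceq B_j .$$

Suppose an iterate enters the stay with error $u=\omega-\omega^\star$. After $j$ steps its error is $u_j=Q^ju+\Phi_j\xi$.

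A superscript $(i)$ means that sample $i$ is deleted from the sums, keeping the factor $1/m$. Subtracting the two recursions in either order gives two expressions for $\delta_j^i=u_j-u_j^{(i)}$:
$$\delta_j^i=\frac1m\sum_{l<j}(Q^{(i)})^{j-1-l}x_i\,\big(\epsilon_i-\langle x_i,u_l\rangle\big),\tag{10}$$
$$\delta_j^i=\frac1m\sum_{l<j}Q^{j-1-l}x_i\,\big(\epsilon_i-\langle x_i,u_l^{(i)}\rangle\big).\tag{11}$$

The first lemma bounds the displacement caused by misspecification.

**Lemma 6.** *Let $Y=\max_{l<h}\|\Phi_l\xi''\|$ and $\Omega=\{Y^2>m/h\}$. Then $Y\le\sigma N$, $\mathbf EY^2\le Cm\beta^2$, and $\mathbf P(\Omega\mid x_1)\le N^{-6}$ almost surely.*

*Proof.* Clearly $Y\le\sigma h\le\sigma N$. Under (I) or (II) we have $Y=0$, so assume that only (III) holds. Put $T_h=T+h^{-1}I$ and
$$X_1=\lambda_{\max}\big(T_h^{-1/2}(T-\hat T)T_h^{-1/2}\big),\qquad X_2=\|T_h^{-1/2}\xi''\|.$$
If $X_1\le1/2$, then $T_h\preceq2(\hat T+h^{-1}I)$. In that case $\|\Phi_lT_h\Phi_l\|\le4h$, and so $Y\le2\sqrt h\,X_2$.

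The centred summands in $X_1$ are at most $I/m$. Their total variance is at most $(h/m)TT_h^{-1}$, which has norm at most $h/m$ and trace at most $h^2/m$. The operator Bernstein inequality and (9) give
$$\mathbf P(X_1>1/4)\le4(1+h)e^{-cm/h}\le N^{-6}/2.$$

The centred vectors $\epsilon_i''T_h^{-1/2}x_i$ have norm at most $\sigma\sqrt h$ and second moment at most $\sigma^2c_\gamma h^\gamma$. Hence $\mathbf EX_2^2\le Ch^\gamma/m$, and
$$\mathbf EY^2\le4h\,\mathbf EX_2^2+\sigma^2N^{-4}\le Cm\beta^2.$$
By the vector Bernstein inequality, $X_2\le C\sqrt{h^\gamma/m}\,\log N$ with probability at least $1-N^{-6}/2$.

Replacing $x_1$ by an independent copy changes $X_1$ by at most $h/m$, and $X_2$ by at most $2\sigma\sqrt h/m$. So, conditionally on $x_1$, with probability at least $1-N^{-6}$ we have $X_1\le1/2$ and $Y^2\le Ch^{1+\gamma}m^{-1}\log^2N$. By (9), this is at most $m/h$. ∎

For a random vector $u$, define $[u]=\sup_{\|a\|\le1}\|\langle a,u\rangle\|_2$, where the supremum is over deterministic $a$.

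**Lemma 7.** *Let $u$ be independent of the batch, let $j\le h$, and let $b\in H$ be a function of $\mathbf x$. Then*
$$\sum_i\mathbf E\langle b,\delta_j^i\rangle^2\le C(1+[u]^2)\Big(\mathbf E\langle b,B_jb\rangle+N^2\,\mathbf E\big[\mathbf 1_\Omega\|b\|^2\big]\Big).$$

*Proof.* Let $Z^2$ be the maximum of $\mathbf E[(\epsilon_i-\langle x_i,u_l^{(i)}\rangle)^2\mid\mathbf x]$ over $i\le m$ and $l<h$. By (11) and Cauchy–Schwarz,
$$\sum_i\mathbf E\big[\langle b,\delta_j^i\rangle^2\mid\mathbf x\big]\le\frac{jZ^2}{m^2}\sum_{l<j}\sum_i\langle Q^lb,x_i\rangle^2\le\frac hmZ^2\langle b,B_jb\rangle.$$

To bound $Z$, split $u_l^{(i)}$ into its parts due to $u$, $\epsilon'$ and $\epsilon''$.

- The first contributes at most $[u]$.
- The second has conditional second moment at most $\frac{\sigma^2}m\|\Phi_l^{(i)}\hat T^{(i)}\Phi_l^{(i)}\|\le\sigma^2$ in the direction $x_i$.
- By (10), the third has norm at most $Y+\frac hm(\sigma+Y)$.

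Thus $Z\le3\sigma+[u]+2Y$. It follows that $(h/m)Z^2$ is at most $C(1+[u]^2)$ outside $\Omega$, and at most $N^2$ times this on $\Omega$. ∎

### C.4 Analysis of the rotation scheme

Follow one iterate as it moves. Its stays use independent batches, since there are fewer than $n/2$ rotations.

**Lemma 8.** *At every step, the error $u$ of each iterate satisfies $[u]\le C$.*

*Proof.* Put $\bar B_j=\mathbf EB_j$. We first show that, for fixed $a$ and $j\le h$,
$$\operatorname{Var}\langle a,\Phi_j\xi\rangle\le C\langle a,\bar B_ja\rangle+CN^{-4}\|a\|^2,\qquad|\mathbf E\langle a,\Phi_j\xi\rangle|\le C\beta\sqrt{j\langle a,\bar B_ja\rangle}.\tag{12}$$
The variance bound is the Efron–Stein inequality combined with Lemma 7 for $u=0$.

The mean vanishes under (I) or (II). Otherwise, by exchangeability and $\mathbf E[\epsilon''x]=0$, it equals $\mathbf E[\epsilon_1''\langle x_1,(\Phi_j-\Phi_j^{(1)})a\rangle]$. Applying (10) with $\epsilon=0$ and $u=a$, and summing over the number of steps, gives
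$$(\Phi_j-\Phi_j^{(1)})a=-\frac1m\sum_{l<j}\Phi^{(1)}_{j-1-l}\,x_1\,\langle x_1,Q^la\rangle.$$
Put $\chi=\langle x_1,\Phi_h^{(1)}x_1\rangle$. By Cauchy–Schwarz and exchangeability, the mean has absolute value at most
$$\frac\sigma m\,\|\chi\|_2\,\Big(j\sum_{l<j}\mathbf E\langle a,\hat TQ^{2l}a\rangle\Big)^{1/2}\le\frac\sigma m\,\|\chi\|_2\sqrt{j\langle a,\bar B_ja\rangle}.$$

We have $\chi\le h$. Since $h\le m$, we also have
$$\Phi_h^{(1)}\preceq2(\hat T^{(1)}+h^{-1}I)^{-1}\preceq4(\hat T+h^{-1}I)^{-1}.$$
Exchangeability and concavity then give
$$\mathbf E\chi\le4\,\mathbf E\operatorname{Tr}\big(\hat T(\hat T+h^{-1}I)^{-1}\big)\le4c_\gamma h^\gamma.$$
So $\|\chi\|_2\le Ch^{(1+\gamma)/2}$, which proves (12).

Now suppose the iterate has made $k$ stays, the last possibly unfinished, of lengths $h_1,\dots,h_k$. Stay $i$ acts on the error as $u\mapsto R_iu+g_i$, where $R_i=Q^{h_i}$ and $g_i=\Phi_{h_i}\xi$ are formed from its batch. For $\|a\|\le1$, set $a_k=a$ and $a_{i-1}=R_ia_i$. Then
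$$\langle a,u\rangle=-\langle a_0,\omega^\star\rangle+\sum_i\langle a_i,g_i-\mathbf Eg_i\rangle+\sum_i\langle a_i,\mathbf Eg_i\rangle.$$

The vector $a_i$ depends only on the batches after the $i$-th, and $R_i^2\preceq R_i$. Therefore
$$\sum_i\mathbf E\langle a_i,\bar B_{h_i}a_i\rangle\le\sum_i\mathbf E\big(\|a_i\|^2-\|a_{i-1}\|^2\big)\le1.$$
The terms $\langle a_i,g_i-\mathbf Eg_i\rangle$ are martingale differences in reverse order. By (12), their sum has second moment at most $C$. By (12) and Cauchy–Schwarz, the sum of the terms $\langle a_i,\mathbf Eg_i\rangle$ has $L^2$ norm at most $C\beta\sqrt L$, which is at most $C$ by (8). Finally, $|\langle a_0,\omega^\star\rangle|\le R$. ∎

Within a stay that starts from error $u$, write
$$u_{j+1}=(I-T)u_j+\nu_j,\qquad\nu_j=\xi+(T-\hat T)u_j,\qquad0\le j<h.$$
Then $\mathbf E[\nu_j\mid u]=\Psi_ju+\psi_j$, with the deterministic quantities
$$\Psi_j=\mathbf E[(T-\hat T)Q^j],\qquad\psi_j=\mathbf E[(T-\hat T)\Phi_j\xi''].$$
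Let $\tilde\nu_j=\nu_j-\Psi_ju-\psi_j$.

**Lemma 9.** *For all fixed $a,f\in H$,*
$$|\langle a,\Psi_jf\rangle|\le\frac{\|T^{1/2}a\|}m\Big(j\|T^{1/2}f\|\wedge\sqrt j\,\|f\|\Big),$$
$$|\langle a,\psi_j\rangle|\le C\beta\|T^{1/2}a\|,\qquad\mathbf E\langle a,\tilde\nu_j\rangle^2\le\frac Cm\|T^{1/2}a\|^2.$$

*Proof.* We have $\|(T-x_1\otimes x_1)a\|_2\le\|T^{1/2}a\|$. Hence $b=(T-\hat T)a$ satisfies $\|b\|_2\le\|T^{1/2}a\|/\sqrt m$. The bound on $\psi_j$ follows from Cauchy–Schwarz and Lemma 6.

By exchangeability, and because $Q^{(1)}$ is independent of $x_1$,
$$\Psi_jf=\mathbf E\big[(T-x_1\otimes x_1)(Q^j-(Q^{(1)})^j)f\big].$$
By (10),
$$\|(Q^j-(Q^{(1)})^j)f\|_2^2\le\frac j{m^2}\sum_{l<j}\mathbf E\langle f,\hat TQ^{2l}f\rangle\le\frac j{m^2}\big(j\|T^{1/2}f\|^2\wedge\|f\|^2\big).$$
This proves the bound on $\Psi_j$.

For the last bound, apply the Efron–Stein inequality conditionally on $u$, using
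$$\langle a,\nu_j-\nu_j^{(i)}\rangle=\frac1m\langle a,x_i\rangle\big(\epsilon_i-\langle x_i,u_j^{(i)}\rangle\big)+\langle b,\delta_j^i\rangle.\tag{13}$$

The training loss does not increase during a stay. By exchangeability, this gives $\|\epsilon_i-\langle x_i,u_l\rangle\|_2\le\sigma+[u]$. Then (10) and Lemma 8 give $\|\delta_j^i\|_2\le C$, and so $[u_j^{(i)}]\le C$. Since $u_j^{(i)}$ is independent of sample $i$, the first term in (13) has second moment at most $Cm^{-2}\|T^{1/2}a\|^2$.

For the second term, note that $\|b\|^2\le2\langle a,(T+\hat T)a\rangle$. By exchangeability and Lemma 6,
$$\mathbf E\big[\mathbf 1_\Omega\langle a,\hat Ta\rangle\big]=\mathbf E\big[\mathbf 1_\Omega\langle a,x_1\rangle^2\big]\le N^{-6}\|T^{1/2}a\|^2.$$
Lemma 7 now gives $\sum_i\mathbf E\langle b,\delta_j^i\rangle^2\le C\|T^{1/2}a\|^2/m$. Summing the second moments in (13) over $i$ completes the proof. ∎

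**Proof of Theorem 4.** Let $u_s^w$ be the error, after $s$ gradient steps in total, of the iterate that started at agent $w$. Let $j_s$ be the number of steps already taken in the stay that contains step $s+1$, and let $\tilde\nu^w_s$ be the centred error of that step.

Put $\bar u_s=\sum_w\pi_wu_s^w$, $\bar\nu_s=\sum_w\pi_w\tilde\nu_s^w$ and $S=n\sum_w\pi_w^2\ge1$. Then $\bar u_0=-\omega^\star$ and
$$\bar u_{s+1}=(I-T)\bar u_s+\Psi_{j_s}\bar u_{s-j_s}+\psi_{j_s}+\bar\nu_s.\tag{14}$$

Suppose that $k$ rotations have been made before step $s+1$. Then $\tilde\nu_s^w$ depends only on the batches $w,\dots,w+k$, and has mean zero given all batches other than $w+k$. Because $2k<n$, for any two distinct iterates the current batch of one has not been used by the other. Their centred errors are therefore uncorrelated, and Lemma 9 gives
$$\mathbf E\langle a,\bar\nu_s\rangle^2\le\frac{CS}N\|T^{1/2}a\|^2.\tag{15}$$

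Spectral calculus gives, for $l\ge0$,
$$\|T^r(I-T)^l\|\le\frac C{(l+1)^r},\qquad\|T(I-T)^l\|\le\frac1{l+1}.$$
With $\lambda=1/(l+1)$, the second bound and Assumption 3 imply
$$\operatorname{Tr}\big(T^2(I-T)^{2l}\big)\le2\lambda^2\operatorname{Tr}\big(T(T+\lambda I)^{-1}\big)\le2c_\gamma(l+1)^{\gamma-2}.$$

Let $\mathcal R_s=\|T^{1/2}\bar u_s\|_2$. Unroll (14) and apply Minkowski's inequality, (15) and Lemma 9. For $s\le L$,
$$\mathcal R_s\le\frac C{(s+1)^r}+C\sqrt{\frac{Ss^\gamma}N}+C\beta\log N+\frac1m\sum_{l<s}\frac{j_l\mathcal R_{l-j_l}\wedge\sqrt{j_l}\,\|\bar u_{l-j_l}\|_2}{s-l}.\tag{16}$$
Since $s\le\Lambda$, the first three terms are at most $C\sqrt S\,(s+1)^{-r}$, by (8).

For a single stay, $j_l=l$ and $\|\bar u_0\|\le R$. The last term in (16) is then at most $C\sqrt L\,(\log N)/m$. By (III) with $h=L$, this is at most $C\Lambda^{-r}$, as required.

For the rotation scheme, the last term vanishes under (I). Otherwise put $p=1\vee(r-1)$. We have $h^p\le m/\log^2N$. Under (II) this is assumed, and under (III) it follows from $h^p\le\Lambda^rh^{(1+\gamma)/2}$.

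The lengths of the stays ensure that $j_l\le h(l-j_l)/L$. Hence $l-j_l\ge l/2$ and, as $j_l$ is an integer, $j_l\le(hl/L)^p$. Let $\mathcal R^\star=\max_{s\le L}(s+1)^r\mathcal R_s$. Since $p-r+1\ge0$, the last term in (16) is at most
$$\frac{2^r\mathcal R^\star h^p}{mL^p}\,s^{p-r+1}\sum_{l=1}^{s-1}\frac1{l(s-l)}\le C\,\frac{h^p\log N}m\,\frac{\mathcal R^\star}{(s+1)^r}\le\frac{\mathcal R^\star}{2(s+1)^r}.$$
Therefore $\mathcal R^\star\le C\sqrt S$, and $\mathcal R_L^2\le CS\Lambda^{-2r}$. ∎

### C.5 Final bounds

It remains to implement rotation and averaging on $G$.

**Lemma 10.** *Let $G$ have a spanning tree of maximum degree $\Delta$. Pairwise gossip with step size zero can perform each of the following.*

*(a) A rotation, for a fixed labelling of the agents, in $\Delta$ iterations and fewer than two messages per agent.*

*(b) Multiplication by a doubly stochastic matrix with entries at most $2/(\alpha n)$, with at most $C\ell_G(\alpha)\log n$ messages per agent.*

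*(c) Multiplication by a doubly stochastic matrix with entries at most $2/n$, in at most $C\Delta\,\mathrm{rt}(G)\log n$ iterations.*

*Proof.* (a) Split the edges of the tree into $\Delta$ matchings, and swap along each in turn. Every transposition joins two different cycles of the product formed so far. The full product is therefore an $n$-cycle, as observed by Dénes [9]. Label the agents along this cycle.

(b) Consider a group of $n_0$ agents, and let $n_1>n_0/2$ be the largest power of two not exceeding $n_0$. Average the first $n_1$ members exactly by pairing them along the coordinates of a hypercube [8]. Then do the same for the last $n_1$ members. This takes at most $2\log_2n$ stages of disjoint pairs, and the resulting matrix has entries at most $1/n_1$.

We form the groups by greedy clustering, as in [26]. Write $r_v=\mathrm{rad}_v(\alpha)$ and scan the agents in order of increasing $r_v$. Declare $v$ a centre unless an earlier centre lies within distance $2r_v$. Then assign each agent to a nearest centre.

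Two centres $u,u'$ are at distance more than $2(r_u\vee r_{u'})$. So the group of a centre $u$ contains its ball of radius $r_u$, and has at least $\alpha n$ members. Each agent $v$ is within distance $2r_v$ of its centre.

Two members $v,w$ of a group are thus at distance $D\le2(r_v+r_w)$. They can average with $2D-1$ exchanges: swap one iterate along a shortest path until it is next to the other, average, and undo the swaps. Each stage therefore costs at most $8\sum_vr_v$ messages.

(c) Use a single group. One of the matchings in (a) has at least $n/(2\Delta)$ edges, so the pairs of a stage split into at most $\Delta$ sets that each fit on it. For each set, route the pairs onto the matching, average, and route back. ∎

**Proof of Theorem 1.**

*Lower bounds.* Fix $v$ and put $h=\Lambda/(66A\bar J)$. By Theorem 3(ii), $h\le m\wedge\frac{\Theta}{3\bar J}$. Either $h<2$, or Theorem 3(i) applies and gives
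$$h^{1+\gamma}\le CAm^2\Lambda^{-2r}\log^4N.$$
In both cases $h\le CA(\Lambda/K)\log^4N$, that is,
$$\bar J\ge\frac{cK}{A^2\log^4N}.$$
On $\mathcal P_0$, Theorem 3(ii) gives $\bar J\ge\Lambda/(22Am)$ directly. Combine either bound with the radius bound of Theorem 3(ii), average over $v$, and apply Lemma 5.

*Upper bounds.* For bounded $N$, output zero. If (III) holds with $h=L$, use a single stay.

Otherwise $m<\Lambda^{r+(1+\gamma)/2}\log^2N$, and hence
$$n\ge\Lambda^{\gamma/2}/\log^2N.\tag{17}$$
Use the rotation scheme with the largest $h\le L$ that satisfies (I) or (III) in part (b), and (I) or (II) in part (c). With the respective value of $K$, we have $L/h\le1+2K\log^4N$.

After the first stay, the starting times of successive stays grow by a factor of at least $1+h/L$. The number of stays is thus at most
$$2+2(L/h)\log L\le C(1+K)\log^5N.\tag{18}$$

In part (b), $Km\le\Lambda^{1+r}$, so $K/n\le\Lambda^{1-r-\gamma}$. In part (c), $K/n=\Lambda/N\le\Lambda^{-\gamma}$. In both cases (17) shows that (18) is below $n/2$ for large $N$, so Theorem 4 applies.

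Implement the rotations by Lemma 10(a) and finish with Lemma 10(b). Every agent then holds a convex combination of the final iterates with $n\sum_w\pi_w^2\le2/\alpha$. This gives the stated risk and number of messages. ∎

**Proof of Corollary 2.** Use the same schedule, but finish with Lemma 10(c). The number of stays is bounded both by $L$ and by (18). For the converse, note that $t_{\rm grad}\ge\Theta$ and $t_{\rm comm}\ge J_v$ for every $v$, and apply the bounds above. ∎

### C.6 Useful inequalities

**Markov's polynomial inequality [3].** A real polynomial of degree at most $k$ that is bounded in absolute value by $U$ on an interval of length $\ell$ has derivative bounded by $2k^2U/\ell$ there.

**Efron–Stein [4, Theorem 3.1].** Let $f$ be a square-integrable function of independent variables, and let $f_i$ not depend on the $i$-th variable. Then $\operatorname{Var}f\le\sum_i\mathbf E(f-f_i)^2$.

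**Vector Bernstein [7, Proposition 2].** Let $X_1,\dots,X_m$ be i.i.d. centred vectors in $H$ with $\|X_i\|\le U$ and $\|X_i\|_2\le s$. With probability at least $1-\delta$,
$$\Big\|\frac1m\sum_iX_i\Big\|\le2\Big(\frac{2U}m+\frac s{\sqrt m}\Big)\log\frac2\delta.$$

**Operator Bernstein [30, Theorem 7.7.1].** Let $X_i\preceq UI$ be independent, centred, self-adjoint Hilbert–Schmidt operators, and let $\Sigma=\sum_i\mathbf EX_i^2$ satisfy $\|\Sigma\|\le v$. For $\theta\ge\sqrt v+U/3$,
$$\mathbf P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)>\theta\Big)\le4\Big(1+\frac{\operatorname{Tr}\Sigma}v\Big)\exp\Big(-\frac{\theta^2/2}{v+U\theta/3}\Big).$$
This form follows from the cited theorem by raising the top eigenvalue of $\Sigma$ to $v$. The bound does not involve the dimension, so it extends to $H$ through finite-dimensional compressions.
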